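\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bp}{{\bar p}}

\title{Outer-space branch-and-bound for generalized linear multiplicative
programs: a short convergence proof and corrected iteration bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Zhang's simplicial branch-and-bound algorithm for the
generalized linear multiplicative program with $\bp$ positive exponents. Its
main results are a convergence theorem and an explicit iteration bound. We
prove the convergence theorem in full, under a weaker hypothesis, from concavity
and the inequality $\ln z\le z-1$. The iteration bound cannot be proved as
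stated: we give a counterexample for every $\bp\ge2$. We then recover the same
formula under additional conditions. For the original algorithm it holds when
$\bp=1$, and for all sufficiently small tolerances when $\bp\le3$. If the
bisected edge is chosen by the Maubach--Traxler rule, it holds for every $\bp$
and every tolerance $\epsilon$ once the factors are normalized, and the order
improves from $\epsilon^{-\bp}$ to $\epsilon^{-\bp/2}$.

\medskip\noindent
\textbf{Keywords} Global optimization $\cdot$ Multiplicative program $\cdot$
Branch-and-bound $\cdot$ Iteration complexity

\noindent
\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C30
\end{abstract}

\section{Introduction}

The subject of this paper is the generalized linear multiplicative program
\[
({\rm GLMP})\left\{
\begin{aligned}
&\min~h(x)=\prod_{j=1}^{p}(c_j^\top x+d_j)^{\alpha_j}\\
&~{\rm s.t.}~~x\in\cX:=\{x\in\mathbb R^n\mid Ax\le b\}.
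\end{aligned}\right.
\]
Here $\cX$ is a full-dimensional polytope, $p\ge2$, and each factor
$y_j(x):=c_j^\top x+d_j$ is positive on $\cX$. The first $\bp\ge1$ exponents
are positive and the others are negative.

Such products arise in finance, microeconomics and chip design (see the
references in \cite{Zhang}), and minimizing them is NP-hard \cite{Matsui}.
Kuno et al.\ \cite{KYK} reduced the minimization of a product of convex
functions to a concave problem in auxiliary parameters. Zhou and Cao \cite{ZC}
combined simplicial branching with Lagrangian bounds, and Jiao et al.\
\cite{Jiao} used linear relaxations in the image space. Zhang \cite{Zhang}
proposed an outer-space simplicial branch-and-bound algorithm (OSSBBA) that
branches only in $\mathbb R^{\bp}$.

Two theorems are stated for OSSBBA. The convergence theorem
\cite[Theorem 4.1]{Zhang} says that it stops with an $\epsilon$-optimal solution
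once the selected simplex is small enough. The complexity theorem
\cite[Theorem 4.2]{Zhang} says that the number $N$ of iterations is at most
\begin{equation}\label{B}
B(\epsilon):=\left\lfloor\frac{\prod_{j=1}^{\bp}\delta_j}{\sqrt{\bp+1}}
\left(\frac{\sqrt2\,\bp L}{\epsilon}\right)^{\bp}\right\rfloor ,
\end{equation}
where
\[
\underline t_j=\frac1{\max_{\cX}y_j},\qquad
\overline t_j=\frac1{\min_{\cX}y_j},\qquad
\delta_j=\overline t_j-\underline t_j,\qquad
L=\sum_{j=1}^{\bp}\frac{\alpha_j}{\underline t_j}.
\]
The argument given for \eqref{B} bounds the volumes of the final simplices from
above. This bounds their number from below, whereas an upper bound is needed.
We know of no other proof of either theorem and of no earlier correction. Our
results are as follows.

a) The convergence theorem holds with a diameter threshold four times as large
(Theorem \ref{conv}). The proof starts from the problem data and uses neither
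the intermediate lifted problem nor the linear programming duality of
\cite{Zhang}.

b) The complexity theorem is false for every $\bp\ge2$. There are instances with
$B(\epsilon)=0$ and $N$ arbitrarily large, whichever edges are bisected
(Theorem \ref{counter}).

c) With the edge rule of Maubach \cite{Maubach} and Traxler \cite{Traxler}, a
count of the levels of the search tree gives $N=O(\epsilon^{-\bp/2})$. It also
gives $N\le B(\epsilon)$ if the $\delta_j$ are equal, which rescaling always
achieves, or if $\epsilon$ is below an explicit threshold
(Theorem \ref{ordered}). No volumes or determinants are needed.

d) With the original longest-edge rule, $N\le B(\epsilon)$ holds for $\bp=1$,
and for $\bp\le3$ when $\epsilon$ is small enough. For $\bp\ge4$ we obtain only
the weaker estimate $N=O(\epsilon^{-2.41\bp})$ (Theorem \ref{longest}).

Sect.~\ref{s2} reformulates the problem and Sect.~\ref{s3} estimates the
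relaxation error. Convergence and complexity are treated in Sect.~\ref{s4}.
Sect.~\ref{s5} contains the counterexample, and Sect.~\ref{s6} concludes.

\section{Problem reformulation}\label{s2}

We use the construction of \cite{Zhang}. Let $J^+=\{1,\dots,\bp\}$,
$J^-=\{\bp+1,\dots,p\}$, $\nu=\ln h$ and $\nu^*=\min_{\cX}\nu$. Let
$\cS^0\subset\mathbb R^{\bp}$ be the simplex with vertices $\underline t$ and
$\underline t+\bp\,\delta_je_j$, $j\in J^+$, where $e_j$ is the $j$th unit
vector. It contains the box $[\underline t,\overline t]$. For $t\in\cS^0$ put
\[
\phi(x,t)=\sum_{j\in J^-}\alpha_j\ln y_j(x)
+\sum_{j\in J^+}\alpha_j\bigl(t_jy_j(x)-\ln t_j-1\bigr).
\]
The algorithm works on the problem
\[
({\rm EP}):\quad\min_{t\in\cS^0}\psi(t),\qquad\text{where }
\psi(t):=\min_{x\in\cX}\phi(x,t).
\]

\begin{lemma}\label{equiv}
The optimal value of {\rm EP} is $\nu^*$, and every minimizer $x$ of
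$\phi(\cdot,t)$ satisfies $\nu(x)\le\psi(t)$. Moreover, the function
$g(t):=\psi(t)+\sum_{j\in J^+}\alpha_j\ln t_j$ is concave.
\end{lemma}

\begin{proof}
Applying $\ln z\le z-1$ to $z=t_jy_j(x)$ gives $\nu(x)\le\phi(x,t)$. Equality
holds at $t=(1/y_j(x))_{j\in J^+}$, which lies in $\cS^0$. This proves the first
sentence. The function $g$ is a minimum of affine functions of $t$, so it is
concave.
\end{proof}

A point $t^*\in\cS^0$ is called \emph{globally $\epsilon$-optimal} if
$\psi(t^*)\le\nu^*+\epsilon$. By Lemma \ref{equiv}, evaluating $\psi(t^*)$ then
produces a point $x\in\cX$ with $h(x)\le e^\epsilon\min_{\cX}h$.

\section{Convex relaxation approach}\label{s3}

Let $\cS=[v^1,\dots,v^{\bp+1}]\subseteq\cS^0$ be a simplex. Write $d(\cS)$ for
its Euclidean diameter and $[l_j,u_j]$ for the range of $t_j$ on $\cS$. Let
$\triangle$ be the set of $w\in\mathbb R^{\bp+1}$ with $w\ge0$ and
$\sum_iw_i=1$. The relaxation of \cite{Zhang} is
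\[
LB(\cS)=\min_{w\in\triangle}F(w),\qquad
F(w):=\sum_iw_i\,g(v^i)-\sum_{j\in J^+}\alpha_j\ln\Bigl(\sum_iw_iv^i_j\Bigr).
\]
It replaces $g$ by its affine interpolant, which is the classical bound in
concave minimization \cite{Horst}. We measure its error by
\[
\Gamma(\cS):=\sum_{j\in J^+}\alpha_j\frac{(u_j-l_j)^2}{4l_ju_j}.
\]
Since $u_j-l_j\le u_j$ and $l_j\le u_j$, we have
\begin{equation}\label{gamma}
\Gamma(\cS)\le\frac14\sum_{j\in J^+}\alpha_j
\Bigl(\frac{u_j-l_j}{l_j}\Bigr)^{\kappa}\qquad\text{for }\kappa=1,2.
\end{equation}

\begin{theorem}\label{gap}
$\displaystyle\min_i\psi(v^i)-\Gamma(\cS)\le LB(\cS)\le\min_{t\in\cS}\psi(t)$.
\end{theorem}

\begin{proof}
Let $w\in\triangle$ and $t=\sum_iw_iv^i$. Concavity of $g$ gives
$F(w)\le\psi(t)$, which proves the right inequality. For the left one, write
\[
F(w)=\sum_iw_i\psi(v^i)-\sum_{j\in J^+}\alpha_j\sum_iw_i\ln\frac{t_j}{v^i_j}.
\]
On $[l_j,u_j]$ the convex function $1/z$ lies below its chord
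$(l_j+u_j-z)/(l_ju_j)$. Hence
\begin{equation}\label{kant}
\sum_iw_i\ln\frac{t_j}{v^i_j}\le\sum_iw_i\frac{t_j}{v^i_j}-1
\le\frac{t_j(l_j+u_j-t_j)}{l_ju_j}-1\le\frac{(u_j-l_j)^2}{4l_ju_j},
\end{equation}
and so $F(w)\ge\min_i\psi(v^i)-\Gamma(\cS)$.
\end{proof}

The last two steps of \eqref{kant} are the standard proof of Kantorovich's
inequality.

\section{The branch and bound algorithm}\label{s4}

\subsection{Simplicial bisection methods}

Bisecting an edge $[v,v']$ of a simplex produces two children, obtained by
replacing $v$ or $v'$ with $\eta=(v+v')/2$. The \emph{depth} of a simplex is the
number of bisections that lead to it from $\cS^0$. We consider two rules for
choosing the edge. The lemmas of this subsection are used only to count
iterations, and not in Theorem \ref{conv}.

\emph{The longest-edge rule}, used in \cite{Zhang}, selects any edge of length
$d(\cS)$.

\emph{The ordered rule} is the bisection of \cite{Maubach,Traxler}, written in
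rounds of $\bp$ generations. A round starts from a simplex with listed vertices
$z^0,\dots,z^{\bp}$; for $\cS^0$ any order will do. During the round, the listed
vertices still present in a descendant form a block $z^i,\dots,z^{i'}$. The rule
bisects $[z^i,z^{i'}]$, so each child loses one end of the block. After $\bp$
generations one listed vertex is left. The list for the next round consists of
the $\bp$ midpoints in order of creation, followed by that vertex.

\begin{lemma}\label{halve}
Under the ordered rule, a simplex of depth $r\bp$ satisfies
$u_j-l_j\le2^{1-r}\bp\,\delta_j$ for all $j\in J^+$.
\end{lemma}

\begin{proof}
The new list consists of the points $(z^i+z^{i'})/2$ for the successive blocks,
ending with $i=i'$. Dropping an end of the block moves this point by
$(z^{i+1}-z^i)/2$ or by $-(z^{i'}-z^{i'-1})/2$, and each consecutive difference
of the old list is used exactly once. Thus a round halves
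$\sum_i|z^i_j-z^{i-1}_j|$, which is an upper bound for $u_j-l_j$. For $\cS^0$
this sum is at most $2\bp\,\delta_j$, because all vertices but one have $j$th
coordinate $\underline t_j$.
\end{proof}

The longest-edge rule does not achieve this rate in general, since it can
produce degenerating simplices already in dimension three \cite{AKS,Korotov}.
We use the next lemma instead. Part (i) is due to Kearfott \cite{Kearfott}; its
proof is included for completeness. Let $Q(\cS)$ be the sum of the squared edge
lengths of $\cS$, and let $\theta=2(19/24)^3<1$.

\begin{lemma}\label{leb}
Under the longest-edge rule the following hold.
\begin{itemize}
\item[\rm(i)] A simplex $\cS$ of depth $r\bp$ satisfies
$d(\cS)^2\le(3/4)^rd(\cS^0)^2$.
\item[\rm(ii)] If $\bp\in\{2,3\}$, the children $\cS_+,\cS_-$ of $\cS$ satisfy
$Q(\cS_+)^{\bp}+Q(\cS_-)^{\bp}\le\theta\,Q(\cS)^{\bp}$.
\end{itemize}
\end{lemma}

\begin{proof}
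If $[v,v']$ is a longest edge and $z$ is any vertex, the median formula gives
\begin{equation}\label{median}
0\le\|\eta-z\|^2=\tfrac12\|v-z\|^2+\tfrac12\|v'-z\|^2-\tfrac14\|v-v'\|^2
\le\tfrac34\|v-v'\|^2.
\end{equation}

(i) Follow a chain of descendants of a simplex of diameter $d$. By
\eqref{median}, an edge of squared length above $3d^2/4$ must join two vertices
of the starting simplex. While such an edge exists, each bisection therefore
removes one of these $\bp+1$ vertices. So no such edge is left after $\bp$
bisections. Now repeat the argument $r$ times.

(ii) Scale so that $d(\cS)=1$, and write $Q=Q(\cS)$. Put
$D=\frac12\sum_z(\|v-z\|^2-\|v'-z\|^2)$, where $z$ runs over the $\bp-1$
vertices other than $v,v'$. By \eqref{median}, the values of $Q$ for the
children are
\[
Q_\pm=Q-\frac{\bp+2}4\pm D .
\]
All edges have length at most $1$, and \eqref{median} gives
$\|v-z\|^2+\|v'-z\|^2\ge\frac12$. Hence $(Q,D)$ lies in the pentagon
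\[
Q\ge\frac{\bp+1}2,\qquad |D|\le\frac{\bp-1}2,\qquad
Q+2|D|\le\frac{\bp(\bp+1)}2 .
\]
The function $(|Q_+|^{\bp}+|Q_-|^{\bp})^{1/\bp}-\theta^{1/\bp}Q$ is convex in
$(Q,D)$ and even in $D$. So it suffices to check that it is nonpositive at the
corners with $D\ge0$. There $(4Q;4Q_+,4Q_-)$ equals
\[
\begin{array}{llll}
(6;4,0),&(8;6,2),&(12;8,8)&\text{if }\bp=2,\\
(8;7,-1),&(16;15,7),&(24;19,19)&\text{if }\bp=3.
\end{array}
\]
The ratio $(|Q_+|^{\bp}+|Q_-|^{\bp})/Q^{\bp}$ is below $0.91$ in the first five
cases and equals $\theta=0.992\ldots$ in the last.
\end{proof}

\subsection{Simplicial branch-and-bound algorithm}

With the longest-edge rule, the following is the algorithm of \cite{Zhang}, with
its steps regrouped.

\medskip\noindent\textbf{Algorithm} (OSSBBA, with tolerance $\epsilon>0$)
\begin{description}
\item[Step 0 (Initialization).] Let $t^*$ be a vertex of $\cS^0$ with the least
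value of $\psi$. Set $UB=\psi(t^*)$, $\Xi=\{\cS^0\}$ and $k=0$.
\item[Step 1 (Selection and termination).] If $\Xi=\emptyset$, return $t^*$.
Otherwise select $\cS^k\in\Xi$ with the least value of $LB$. If
$UB-LB(\cS^k)\le\epsilon$, return $t^*$.
\item[Step 2 (Subdivision).] Bisect an edge of $\cS^k$ at its midpoint $\eta$.
If $\psi(\eta)<UB$, set $t^*=\eta$ and $UB=\psi(\eta)$.
\item[Step 3 (Deletion).] Replace $\cS^k$ in $\Xi$ by those of its children
$\cS$ for which $UB-LB(\cS)>\epsilon$. Increase $k$ by one and go to Step 1.
\end{description}
The number of iterations $N$ is the number of executions of Step 2.

\begin{theorem}\label{conv}
Let the edges be chosen by any rule. Whenever the algorithm stops, $t^*$ is
globally $\epsilon$-optimal. If the simplex selected in Step 1 satisfies
$\Gamma(\cS^k)\le\epsilon$, then the algorithm stops there, and
$\min_{\cS^k}\psi-LB(\cS^k)\le\epsilon$. This is the case in particular if
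\[
d(\cS^k)\le\frac{4\epsilon}{\sum_{j\in J^+}\alpha_j/d_{kj}},
\qquad\text{where }d_{kj}=\min_{t\in\cS^k}t_j .
\]
\end{theorem}

\begin{proof}
Since $UB$ never increases, at termination every undivided simplex $\cS$,
whether kept or deleted, satisfies
\begin{equation}\label{leaf}
LB(\cS)\ge UB-\epsilon .
\end{equation}
These simplices cover $\cS^0$, so Theorem \ref{gap} gives
$\nu^*\ge\psi(t^*)-\epsilon$.

The function $\psi$ has been evaluated at every vertex $v^i$ of $\cS^k$. Hence
both $UB$ and $\min_{\cS^k}\psi$ are at most
$\min_i\psi(v^i)\le LB(\cS^k)+\Gamma(\cS^k)$, which gives the second assertion.
The third follows from \eqref{gamma} with $\kappa=1$, because $l_j=d_{kj}$ and
$u_j-l_j\le d(\cS^k)$.
\end{proof}

\begin{remark}
Theorem 4.1 of \cite{Zhang} has $\epsilon$ in place of $4\epsilon$. For that
statement alone, \eqref{kant} can be replaced by
$\ln(t_j/v^i_j)\le(t_j-v^i_j)/v^i_j\le d(\cS)/l_j$.
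\end{remark}

We turn to the number of iterations. Constant factors of $h$ can be dropped, so
assume that all $\delta_j>0$. Put
\[
\bar\delta=\Bigl(\prod_{j\in J^+}\delta_j\Bigr)^{1/\bp},\qquad
K_\kappa=\sum_{j\in J^+}\alpha_j
\Bigl(\frac{\delta_j}{\underline t_j}\Bigr)^{\kappa},\qquad
H=\sum_{j\in J^+}\frac{\alpha_j}{\underline t_j^{\,2}}.
\]

\begin{theorem}\label{ordered}
Under the ordered rule, for every $\bp$ and every $\epsilon>0$,
\begin{equation}\label{main}
N\le\left(\bp\,\min\left\{\frac{K_1}\epsilon,\;
2\sqrt{\frac{K_2}\epsilon}\right\}\right)^{\bp}.
\end{equation}
In particular, $N\le B(\epsilon)$ if $\delta_1=\dots=\delta_{\bp}$ or if
$\epsilon\le(\bar\delta L)^2/(4K_2)$.
\end{theorem}

\begin{proof}
Fix $\kappa\in\{1,2\}$, and let $r\ge0$ be the least integer with
$\frac14(2^{1-r}\bp)^\kappa K_\kappa\le\epsilon$. By Lemma \ref{halve},
\eqref{gamma} and $l_j\ge\underline t_j$, every simplex of depth $r\bp$ has
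$\Gamma\le\epsilon$. By Theorem \ref{conv} it is never bisected, so
$N\le2^{r\bp}-1$. If $r=0$, then $N=0$. Otherwise the minimality of $r$ gives
$2^r<4\bp\,(K_\kappa/(4\epsilon))^{1/\kappa}$. This proves \eqref{main}.

Under either additional hypothesis, the minimum in \eqref{main} is at most
$\bar\delta L/\epsilon$. Since $N$ is an integer and $2^{\bp}\ge\bp+1$, we get
$N\le\lfloor(\bp\,\bar\delta L/\epsilon)^{\bp}\rfloor\le B(\epsilon)$.
\end{proof}

\begin{remark}
Replacing $y_j$ by $\delta_jy_j$ for each $j\in J^+$ multiplies $h$ by a
positive constant and makes all the widths equal to $1$. So every instance can be
normalized to satisfy the first hypothesis. The number $B(\epsilon)$ must then be
computed from the normalized data.
\end{remark}

\begin{theorem}\label{longest}
Under the longest-edge rule, with ties broken arbitrarily, the following hold.
\begin{itemize}
\item[\rm(i)] For every $\bp$ we have $N\le2^{r\bp}-1=O(\epsilon^{-2.41\bp})$,
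where $r\ge0$ is the least integer with $(4/3)^r\ge Hd(\cS^0)^2/(4\epsilon)$.
\item[\rm(ii)] If $\bp=1$, or if $\bp=2$ and $\delta_1=\delta_2$, then
$N\le B(\epsilon)$ for every $\epsilon>0$.
\item[\rm(iii)] For each instance with $\bp\le3$, we have $N\le B(\epsilon)$ for
all sufficiently small $\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{conv} and \eqref{gamma} with $\kappa=2$, every bisected simplex
satisfies
\begin{equation}\label{large}
Q(\cS)\ge d(\cS)^2>4\epsilon/H .
\end{equation}

(i) By \eqref{large} and Lemma \ref{leb}(i), no simplex of depth $r\bp$ is
bisected. The order follows from $\log_{4/3}2<2.41$.

(ii) For $\bp=1$ the two rules coincide. For $\bp=2$ and $\delta_1=\delta_2$,
the triangle $\cS^0$ is right isosceles; list its right-angle vertex second. A
round of the ordered rule then bisects a hypotenuse twice and ends with a right
isosceles triangle listed in the same way. So the rules coincide again, and
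Theorem \ref{ordered} applies.

(iii) By (ii) we may take $\bp\in\{2,3\}$. By Lemma \ref{leb}(ii), the sum of
$Q^{\bp}$ over the generated simplices of depth $\tau$ is at most
$\theta^\tau Q(\cS^0)^{\bp}$. Fewer than $2^\tau$ simplices have depth below
$\tau$. Counting the other bisected simplices by \eqref{large}, we obtain
\[
N\le2^\tau+\frac{\theta^\tau}{1-\theta}
\left(\frac{HQ(\cS^0)}{4\epsilon}\right)^{\bp}
\qquad\text{for every integer }\tau\ge0 .
\]
Multiply by $\epsilon^{\bp}$, let $\epsilon\to0$, and then let $\tau\to\infty$.
This shows that $\epsilon^{\bp}N\to0$, whereas $\epsilon^{\bp}B(\epsilon)$ has a
positive limit.
\end{proof}

\begin{remark}
For $\bp=2$, part (iii) also follows from \eqref{large} and the diameter
estimate of Stynes \cite{Stynes} for triangles.
\end{remark}

\section{A counterexample to the stated iteration bound}\label{s5}

The product in \eqref{B} becomes small as soon as one factor of $h$ is nearly
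constant, although the other factors may still require many bisections. For
$\bp\ge2$, $n=p=\bp+1$ and $\sigma>0$, consider the GLMP instance
\[
({\rm P}_\sigma)\left\{
\begin{aligned}
&\min~x_1x_2\cdots x_{\bp}\,x_p^{-1}\\
&~{\rm s.t.}~~\tfrac12\le x_p\le x_1\le1,\qquad
\tfrac1{1+\sigma}\le x_j\le1\quad(j=2,\dots,\bp).
\end{aligned}\right.
\]

\begin{theorem}\label{counter}
Let $\epsilon>0$ and $0<\sigma\le\epsilon/(\bp-1)$. On ${\rm P}_\sigma$, with any
rule for choosing edges,
\[
N\ge\frac1{8\sqrt\epsilon}-1,\qquad\text{whereas}\qquad
B(\epsilon)=\left\lfloor\frac{\sigma^{\bp-1}}{\sqrt{\bp+1}}
\left(\frac{\sqrt2\,\bp^{\,2}}{\epsilon}\right)^{\bp}\right\rfloor .
\]
Thus $N\le B(\epsilon)$ fails whenever $\epsilon<1/64$ and $\sigma$ is small
enough.
\end{theorem}

\begin{proof}
Here $\underline t=(1,\dots,1)$, $\delta_1=1$, $\delta_j=\sigma$ for $j\ge2$,
and $L=\bp$. This gives the value of $B(\epsilon)$. We may assume that $N$ is
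finite. Since $UB\ge\nu^*=-(\bp-1)\ln(1+\sigma)\ge-\epsilon$, inequality
\eqref{leaf} shows that at termination every undivided simplex has
$LB\ge-2\epsilon$.

The points $t(s)=(s,1,\dots,1)$, $1\le s\le1+\bp$, form an edge of $\cS^0$. For
$s\le2$, the point with $x_1=x_p=1/s$ and all other coordinates equal to $1$ is
feasible and has $\phi(x,t(s))=0$. Therefore $g(t(s))\le\ln s$ on $[1,2]$.

A bisection halves one edge of a simplex and passes each other edge intact to at
least one child. By induction, the edge $[t(1),t(1+\bp)]$ is finally covered by
at most $N+1$ segments, each of which is an edge of an undivided simplex. So some
undivided simplex $\cS$ has an edge $[t(s_0),t(s_2)]$ such that
$s_1:=\min\{s_2,2\}$ satisfies $s_1-s_0\ge1/(N+1)$.

Let $\lambda(s)$ be the affine function that agrees with $g(t(s))$ at $s_0$ and
$s_2$. By concavity, $\lambda(s)\le g(t(s))\le\ln s$ on $[s_0,s_1]$. Evaluating
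$F$ at the weights of the point $t((s_0+s_1)/2)$ gives
\[
\begin{aligned}
-2\epsilon\le LB(\cS)
&\le\frac{\lambda(s_0)+\lambda(s_1)}2-\ln\frac{s_0+s_1}2
\le\frac12\ln\frac{4s_0s_1}{(s_0+s_1)^2}\\
&\le-\frac{(s_1-s_0)^2}{2(s_0+s_1)^2}\le-\frac1{32(N+1)^2}.
\end{aligned}
\]
Hence $N+1\ge1/(8\sqrt\epsilon)$.
\end{proof}

For example, $\bp=2$, $\epsilon=10^{-6}$ and $\sigma=10^{-14}$ give
$B(\epsilon)=\lfloor0.32/\sqrt3\rfloor=0$ and $N\ge124$. Since $\epsilon$ is
arbitrary, \eqref{B} cannot be repaired by a multiplicative or additive constant
that depends only on $\bp$. Nor can it be repaired by changing the edge rule
alone, so some hypothesis is necessary in the last assertion of
Theorem \ref{ordered}.

\section{Conclusions}\label{s6}

The convergence theorem for OSSBBA follows from the concavity of $g$ and one
elementary estimate for the logarithm. The iteration bound \eqref{B} is true for
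$\bp=1$ and false for every $\bp\ge2$. With normalized factors and the ordered
rule, it holds in all dimensions and for all tolerances. For the longest-edge
rule and a fixed instance, it holds for small tolerances when $\bp\le3$. We have
not determined whether that rule gives $N=O(\epsilon^{-\bp})$ when $\bp\ge4$.

\begin{thebibliography}{99}

\bibitem{AKS} Adiprasito, K.A., Kalmanovich, D., Solomon, Y.: Degenerating
orbits of the longest edge bisection process. arXiv:2609.08846 (2026)

\bibitem{Horst} Horst, R.: An algorithm for nonconvex programming problems.
Math. Program. 10, 312--321 (1976)

\bibitem{Jiao} Jiao, H., Wang, W., Yin, J., Shang, Y.: Image space
branch-reduction-bound algorithm for globally minimizing a class of
multiplicative problems. RAIRO Oper. Res. 56, 1533--1552 (2022)

\bibitem{Kearfott} Kearfott, B.: A proof of convergence and an error bound for
the method of bisection in $\mathbb R^n$. Math. Comp. 32, 1147--1153 (1978)

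\bibitem{Korotov} Korotov, S.: The longest-edge bisection algorithm may produce
degenerating tetrahedra. arXiv:2608.23139 (2026)

\bibitem{KYK} Kuno, T., Yajima, Y., Konno, H.: An outer approximation method for
minimizing the product of several convex functions on a convex set. J. Global
Optim. 3, 325--335 (1993)

\bibitem{Matsui} Matsui, T.: NP-hardness of linear multiplicative programming
and related problems. J. Global Optim. 9, 113--119 (1996)

\bibitem{Maubach} Maubach, J.M.: Local bisection refinement for $n$-simplicial
grids generated by reflection. SIAM J. Sci. Comput. 16, 210--227 (1995)

\bibitem{Stynes} Stynes, M.: On faster convergence of the bisection method for
all triangles. Math. Comp. 35, 1195--1201 (1980)

\bibitem{Traxler} Traxler, C.T.: An algorithm for adaptive mesh refinement in
$n$ dimensions. Computing 59, 115--137 (1997)

\bibitem{Zhang} Zhang, B.: Outer-space branch-and-bound algorithm for
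generalized linear multiplicative programs. arXiv:2312.15384 (2023)

\bibitem{ZC} Zhou, X.-G., Cao, B.-Y.: A simplicial branch and bound
duality-bounds algorithm to linear multiplicative programming. J. Appl. Math.
2013, Article ID 984168 (2013)

\end{thebibliography}
\end{document}
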